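# Limits of robustness in the discount factor for constrained multichain Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tidball and Altman showed that, under a Slater condition, one mixture of stationary deterministic policies is almost optimal for a finite constrained Markov decision process under the average cost and under all discount factors close enough to one. We determine how far this can be made quantitative. Suppose that the unconstrained Lagrangian problems have optimal bias at most $H$, in a finite-horizon sense, and put $h=H(1-\alpha_0)$. Let $\eta$ be the Slater margin, and let $h$ be small relative to $\eta$. The constrained values then converge at rate $h/\eta$. Yet the least loss of a mixed-stationary policy that is feasible for all discount factors in $[\alpha_0,1]$ has order $h^{1/3}/\eta$ in the worst case over multichain models. For arbitrary policies the order is $h^{1/2}/\eta$, up to a power of $\log(1/h)$. The lower bounds use seven states and two constraints. The upper bounds do not depend on the numbers of states, actions or constraints.

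**Key-words:** Constrained control of Markov chains. Vanishing discount. Robustness. Lower bounds.

## 1 Introduction

Let $\mathrm{COP}_\alpha$ be a constrained Markov decision problem with discount factor $\alpha$, and let $\mathrm{COP}_1$ be its expected average version. Tidball and Altman [9] proved that, under a Slater condition and for any ergodic structure, the value of $\mathrm{COP}_\alpha$ tends to that of $\mathrm{COP}_1$. They also proved that an optimal *mixed-stationary* policy for either problem, slightly perturbed, is almost optimal for the other when $\alpha$ is close enough to 1. Such a policy draws a stationary deterministic policy once and follows it forever.

Without constraints, one number $H$, a bound on the optimal bias, tells us what "close enough" means. Some stationary policy loses at most $2h$ for all $\alpha\in[\alpha_0,1]$, where $h=H(1-\alpha_0)$. Suppose that this bound on the bias holds for every nonnegative weighting of the costs of a constrained problem. Three questions arise:

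- (i) Do the constrained values converge at the linear rate in $h$?
- (ii) Is some mixed-stationary policy robust at this rate?
- (iii) If not, do other policies do better?

The answer to (i) is positive and easy. The answer to (ii) is negative: in the worst case over finite multichain models, the loss has order exactly $h^{1/3}/\eta$, where $\eta$ is the Slater margin. No choice of perturbation in [9] can improve on this. For (iii), general policies improve the exponent from $1/3$ to $1/2$, up to logarithms, and no further. Thus an effective horizon $1/(1-\alpha_0)$ of order $H/(\eta\epsilon)$ gives the value within $\epsilon$. A robust $\epsilon$-optimal policy may need $H/(\eta\epsilon)^2$, and a mixed-stationary one may need $H/(\eta\epsilon)^3$.

We close with related work. Continuity in the discount factor was studied before [9] in [1, 2], and mixed-stationary policies are due to Feinberg [5]. For unconstrained weakly communicating models, Wang, Wang and Yang [10] reduce the average cost to the discounted cost with horizon of order $H/\epsilon$. Zurek and Chen [12] treat multichain models using an additional transient time parameter. The closest constrained result is that of Wei, Li and Yang [11], who obtain a linear rate for mixed-stationary policies. They assume a bound on the bias of each cost under *every* stationary deterministic policy. Our examples show that a bound on the optimal Lagrangian bias cannot replace that assumption, and our upper bounds show what survives. The proofs borrow two classical devices of convex geometry: strong exposure by farthest points [4] and Macbeath regions [6]. The latter serve as a volume potential, in the manner of cutting plane methods.

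## 2 The model

Consider a Markov decision process (MDP) with finite state and action spaces and initial distribution $\beta$. Time starts at 0. The immediate costs form a vector $y(x,a)=(y^0,\dots,y^K)\in[-1,1]^{K+1}$. We write $|\cdot|$ for the $\ell_1$ norm and $\operatorname{dist}$ for the $\ell_\infty$ distance. A scalar added to a vector is added to each coordinate.

For an initial distribution $\mu$ and a policy $u$, possibly randomized and history dependent, put
$$y_t(\mu,u)=E^u_\mu\,y(X_t,A_t),\qquad \bar y_n=\frac1n\sum_{t<n}y_t .$$
For $\alpha<1$ the normalized discounted cost is
$$Y_\alpha=(1-\alpha)\sum_{t\ge0}\alpha^ty_t=\sum_{n\ge1}(1-\alpha)^2n\alpha^{n-1}\,\bar y_n. \tag{1}$$
The average cost is $Y_1=\limsup_n\bar y_n$, taken coordinatewise. The problem $\mathrm{COP}_\alpha$ is to minimize $Y^0_\alpha(\beta,u)$ subject to $Y^k_\alpha(\beta,u)\le V^k$ for $k=1,\dots,K$. Its value is $R_\alpha$.

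Let $U_D$ be the set of stationary deterministic policies. Let $v(\lambda,x)$ be the optimal average cost from $x$ for the scalar cost $\lambda\cdot y$, and put $v(\lambda,\mu)=\sum_x\mu(x)v(\lambda,x)$. Our hypothesis **(B)** is that for every $\lambda\ge0$ there is $g_\lambda\in U_D$ such that, for all $x$, $n$ and $u$,
$$\lambda\cdot\bar y_n(x,u)\ge v(\lambda,x)-H|\lambda|/n, \tag{2}$$
$$\lambda\cdot\bar y_n(x,g_\lambda)\le v(\lambda,x)+H|\lambda|/n. \tag{3}$$
The Slater condition **(S)**, with margin $\eta\in(0,1]$, is that some policy has $Y_1^k(\beta,u)\le V^k-\eta$ for $k=1,\dots,K$.

Unless stated otherwise, $H\ge2$, $\alpha_0<1$, and
$$T=\frac1{1-\alpha_0},\qquad h=\frac HT\le\frac12 .$$
If $u$ is feasible for every $\mathrm{COP}_\alpha$ with $\alpha\in[\alpha_0,1]$, its *loss* is $\sup_{\alpha\in[\alpha_0,1]}\big(Y^0_\alpha(\beta,u)-R_\alpha\big)$. Otherwise its loss is infinite.

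**Remark 2.1** In a weakly communicating model, the optimality equation gives (B) with $H$ any bound on the span of the optimal bias over $\lambda\ge0$, $|\lambda|=1$. Every finite model satisfies (B) for some $H$. For a fixed $\lambda$ this is classical [7, Ch. 9]. Uniformity in (3) holds because $U_D$ is finite. For (2), it suffices to check the extreme rays of finitely many polyhedral cones on which all the functions $v(\cdot,x)$ are linear.

## 3 Key theorems on robustness

The first theorem gives the lower bounds.

**Theorem 3.1** *(Lower bounds) Let $\mathcal C$ be either the class of mixtures of stationary policies, randomized or not, with $r=3$, or the class of all policies, with $r=2$. Fix $H$ and $\alpha_0$ as above.*

*i) There is a multichain MDP with five states and one constraint, satisfying (B) and (S) with $\eta=1/4$, in which every $u\in\mathcal C$ feasible for $\mathrm{COP}_{\alpha_0}$ has*
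$$Y_1^0(\beta,u)\ge R_1+h^{1/r}/16 .$$

*ii) For every $\eta\in(0,1]$ there is a multichain MDP with seven states and two constraints, satisfying (B) and (S), in which every $u\in\mathcal C$ feasible for both $\mathrm{COP}_{\alpha_0}$ and $\mathrm{COP}_1$ has*
$$Y_1^0(\beta,u)\ge R_1+\tfrac1{70}\min\{1,\ h^{1/r}/\eta\}.$$

The second shows that both exponents are exact. For a sufficiently large absolute constant $C$, put
$$\delta_3=29\,h^{1/3},\qquad \delta_2=C\,h^{1/2}\log^{14}(1/h).$$

**Theorem 3.2** *(Upper bounds) Assume (B) and (S).*

*i) If $h\le\eta$, then $|R_\alpha-R_1|\le3h/\eta$ for all $\alpha\in[\alpha_0,1]$.*

*ii) If $\delta_3\le\eta$, some mixed-stationary policy has loss at most $6\delta_3/\eta$.*

*iii) If $\delta_2\le\eta$, some randomized Markov policy has loss at most $6\delta_2/\eta$.*

We shall deduce it from a result that needs no Slater condition. Define
$$Z(\mu)=\operatorname{conv}\{Y_1(\mu,g):g\in U_D\}.$$

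**Theorem 3.3** *Assume (B), and let $z\in Z(\beta)$.*

*i) Some mixed-stationary $u$ has $Y_\alpha(\beta,u)\le z+\delta_3$ for all $\alpha\in[\alpha_0,1]$.*

*ii) Some randomized Markov $u$ has $Y_\alpha(\beta,u)\le z+\delta_2$ for all $\alpha\in[\alpha_0,1]$.*

**Remark 3.1** Take the model of Theorem 3.1 i) with $r=3$. Suppose that a distribution $\gamma$ on $U_D$ is feasible for $\mathrm{COP}_{\alpha_0}$, and that $\gamma'$ is $\epsilon$-optimal for $\mathrm{COP}_1$. Their average costs differ by at most $|\gamma-\gamma'|$, so
$$\epsilon+|\gamma-\gamma'|\ge h^{1/3}/16 .$$
This limits both directions of [9, Theorem 5.3 i), ii)], whatever perturbation is used. The examples depend on $h$, so these are bounds on guarantees in terms of $H$. They do not concern the asymptotics of one fixed model.

### 3.1 Auxiliary properties

Call a model *two-sided* if (2) and (3) hold for vectors $\lambda$ of arbitrary signs.

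**Lemma 3.1** *A model satisfying (B) can be enlarged, by adding actions, to a two-sided model with the same $H$. Every deterministic Markov or stationary policy of the enlarged model has costs at least those of a policy of the same kind in the original model.*

**Proof.** Use actions $(a,I)$ with $I\subset\{0,\dots,K\}$. The transitions are those of $a$, and $y^k$ is replaced by 1 for $k\in I$. For any $\lambda$, the best choice of $I$ is $\{k:\lambda_k<0\}$, which gives the scalar cost $\lambda^+\cdot y-|\lambda^-|$. So (2) and (3) for $\lambda$ follow from (B) for $\lambda^+$. Erasing $I$ proves the last claim. ∎

**Lemma 3.2** *In a two-sided model, let $\mu_t$ be the distribution of $X_t$ under a policy $u$ started from $\mu$.*

*i) $\min_{z\in Z(\mu)}\lambda\cdot z=v(\lambda,\mu)=\lambda\cdot Y_1(\mu,g_\lambda)$, and $\operatorname{dist}(\bar y_n(\mu,u),Z(\mu))\le H/n$.*

*ii) $Z(\mu_t)\subset Z(\mu)$.*

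*iii) If $u$ is mixed-stationary, then $Y_1(\mu,u)\in Z(\mu_t)$.*

**Proof.** Letting $n\to\infty$ in (2) and (3) gives the equalities in i). The distance bound follows from (2) by separation. The optimal gain satisfies $v(\lambda,x)\le\sum_{x'}P_{xax'}v(\lambda,x')$ for every action $a$, and this gives ii). For iii), let $g$ be the policy drawn by $u$ and $P_g$ its transition matrix. For every $\lambda$,
$$\lambda\cdot Y_1(\mu,u)=E\,\lambda\cdot Y_1(\mu P_g^t,g)\ge E\,v(\lambda,\mu P_g^t)=v(\lambda,\mu_t).\qquad ∎$$

**Lemma 3.3** *Let $\mathcal G$ be a finite set of Markov policies, each stationary from some time on. Suppose that for every probability $\nu$ on $\{0,\dots,K\}\times[\alpha_0,1]$, some $u\in\mathcal G$ satisfies*
$$\int\big(Y^k_\alpha(\beta,u)-z^k\big)\,d\nu(k,\alpha)\le\delta. \tag{4}$$
*Then some mixture of $\mathcal G$ has $Y_\alpha\le z+\delta$ on $[\alpha_0,1]$.*

**Proof.** For $u\in\mathcal G$, the map $\alpha\mapsto Y_\alpha(\beta,u)$ is continuous on $[\alpha_0,1]$. Apply the minimax theorem [8] to the bilinear payoff in (4). ∎

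### 3.2 Proof of Theorem 3.2 from Theorem 3.3

Fix $\alpha\in[\alpha_0,1]$. By (1)–(3) and separation with nonnegative $\lambda$, we have two facts:

- (a) For every $u$, some $z\in Z(\beta)$ satisfies $z\le Y_\alpha(\beta,u)+H(1-\alpha)$.
- (b) For every $z\in Z(\beta)$, some mixed-stationary $u$ satisfies $Y_\alpha(\beta,u)\le z+H(1-\alpha)$.

Taking $\alpha=1$, we see that $Z(\beta)$ contains an optimal cost vector $z^*$ for $\mathrm{COP}_1$, and a vector $z_S$ with $z_S^k\le V^k-\eta$ for $k\ge1$. Following [9], for $\delta\le\eta$ put
$$\pi_\delta z=(1-\delta/\eta)z+(\delta/\eta)z_S .$$
This map changes $z^0$ by at most $2\delta/\eta$. It makes feasible any $z$ that violates the constraints by at most $\delta$. It gives slack $\delta$ to any feasible $z$.

Applying $\pi_h$ to the vector in (a) gives $R_1\le R_\alpha+3h/\eta$. Applying (b) to $\pi_hz^*$ gives $R_\alpha\le R_1+3h/\eta$. This proves i).

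For ii) and iii), apply Theorem 3.3 to $\pi_\delta z^*$, with $\delta=\delta_3$ or $\delta_2$. The resulting policy is feasible on $[\alpha_0,1]$. Its objective is at most $R_1+3\delta/\eta\le R_\alpha+6\delta/\eta$, because $h\le\delta$. ∎

## 4 Constrained MDPs: the lower bounds

Both examples share one structure, which we describe for any $H\ge1$ with $h\le1$. There are two costs, indexed by 1 and 2. The process starts in a decision state $x_*$. The other four states are the corners of $[-1,1]^2$. They are absorbing, and the cost vector at a corner is the corner itself.

At $x_*$, action $a$ has cost vector $c(a)$. With probability $p(a)>0$ it moves the process to a random corner of mean $f(a)$. Otherwise the process stays at $x_*$.

**Lemma 4.1** *For $\lambda\ge0$ with $|\lambda|=1$, put $v=\min_a\lambda\cdot f(a)$. Suppose that, for every such $\lambda$, we have $\lambda\cdot c(a)\ge v-Hp(a)$ for all $a$, and $\lambda\cdot c(a)\le v+Hp(a)$ for some minimizer $a$. Then (B) holds.*

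**Proof.** Put $\varphi(x_*)=v$, and $\varphi(x)=\lambda\cdot x$ at a corner $x$. Then $\varphi(X_t)$ is a submartingale under every policy, and a martingale when a minimizer is always used. Moreover
$$\lambda\cdot y(X_t,A_t)-\varphi(X_t)=1\{X_t=x_*\}\big(\lambda\cdot c(A_t)-v\big).$$
Since $E\sum_t1\{X_t=x_*\}p(A_t)\le1$, summation gives (2) and (3) with $v(\lambda,\cdot)=\varphi$. ∎

Write $\langle s,b\rangle=(b+s,\ b-s)$. For $\lambda$ as in the lemma, $\lambda\cdot\langle s,b\rangle=b+\theta s$, where $\theta=\lambda_1-\lambda_2$. Define the *defect* of a policy by
$$D(u)=Y^1_{\alpha_0}(x_*,u)+Y^2_1(x_*,u).$$

### 4.1 An example for stationary policies and their mixtures

We place the long-run costs on a flat parabola and shift the immediate costs one step along it. No Lagrangian problem is much affected by this shift, but the individual costs are.

Let $n=\lceil h^{-1/3}\rceil$ and $\Delta=1/(2n)$, so that $h^{1/3}/4\le\Delta\le h^{1/3}/2$. The actions are $i=-n,\dots,n$, with
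$$p(i)=1-\alpha_0,\qquad f(i)=\langle i\Delta,\ i^2\Delta^3\rangle,\qquad c(i)=\begin{cases}f(i+1),&|i|<n,\\ f(i),&|i|=n.\end{cases}$$

**Proposition 4.1** *This model satisfies (B), and every mixture of stationary policies has $D(u)\ge h^{1/3}/8$.*

**Proof.** Clearly $\lambda\cdot c(i)\ge v$ for all $i$, with equality at a minimizer $i=\pm n$. At a minimizer with $|i|<n$,
$$\lambda\cdot c(i)-v\le\lambda\cdot\big(f(i+1)-2f(i)+f(i-1)\big)=2\Delta^3\le h=Hp(i).$$
So Lemma 4.1 applies.

If action $i$ is always used, then $Y_1=f(i)$ and $Y_{\alpha_0}=wc(i)+(1-w)f(i)$, where $w=1/(1+\alpha_0)\ge1/2$. All the $b$-components are nonnegative, so $D\ge w\Delta\ge\Delta/2$ when $|i|<n$. When $|i|=n$, we have $D=2n^2\Delta^3=\Delta/2$.

Since $p(i)$ does not depend on $i$, the defect of a randomized stationary policy is an average of these numbers. So is the defect of any mixture. ∎

### 4.2 An example for all policies

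Let $\kappa=\sqrt h/4$. There are three actions, $0$, $+$ and $-$:
$$c(0)=\langle\tfrac12,0\rangle,\quad f(0)=\langle0,0\rangle,\quad p(0)=\kappa/H;\qquad c(\pm)=f(\pm)=\langle\pm\tfrac12,\kappa\rangle,\quad p(\pm)=1.$$

**Proposition 4.2** *This model satisfies (B), and every policy has $D(u)\ge\sqrt h/16$.*

**Proof.** Here $v=\min\{0,\kappa-|\theta|/2\}$, so $\lambda\cdot c(0)=\theta/2\ge v-\kappa$. If action 0 is a minimizer, then $\theta/2\le\kappa=v+\kappa$. The other actions have $c=f$. So Lemma 4.1 applies.

Fix a policy. Let $\tau$ be the number of uses of action 0, which is almost surely finite. Let $F$ be the event that $x_*$ is left under action 0. In computing expected costs we may replace the final corner by its conditional mean.

The $s$-component of the cost is then $1/2$ before time $\tau$, and a constant $s_\infty\le1/2$ from then on. On $F$ we have $s_\infty=0$. The $b$-component is nonnegative, and off $F$ it is eventually $\kappa$. Therefore
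$$D(u)\ge E\big[(1-\alpha_0^\tau)(\tfrac12-s_\infty)\big]+\kappa P(F^c)\ge\tfrac12E\big[(1-\alpha_0^\tau)1_F\big]+\kappa P(F^c).$$

If $P(F^c)\ge1/2$, this is at least $\sqrt h/8$. Otherwise put $t_0=1/(4p(0))$. Since $P(F,\ \tau\le t_0)\le t_0p(0)=1/4$, we get $P(F,\ \tau>t_0)\ge1/4$. As $(1-\alpha_0)t_0=\sqrt h$,
$$D(u)\ge\tfrac18\big(1-e^{-\sqrt h}\big)\ge\sqrt h/16.\qquad ∎$$

### 4.3 Proof of Theorem 3.1

Use the first model for $r=3$ and the second for $r=2$. In both, always using action 0 gives $Y_1=(0,0)$.

i) Take cost 2 as the objective and cost 1 as the constraint, with bound 0. Then $R_1\le0$. The action $-n$, respectively $-$, gives (S) with $\eta=1/4$. A policy feasible for $\mathrm{COP}_{\alpha_0}$ has average objective at least $D(u)\ge h^{1/r}/16$.

ii) Build the model with $H/2$ in place of $H$. Every policy in $\mathcal C$ then has defect at least $\delta=h^{1/r}/23$. Make both costs constraints, with bounds 0, and let the objective vanish on the five states.

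Add an absorbing state with cost vector $(1,-\eta,-\eta)$. Add also an initial state with zero costs, from which the controller moves either to this absorbing state or to $x_*$. Then (S) holds and $R_1=0$. The extra step increases the constant in (B) to at most $H/2+1\le H$.

Suppose $u\in\mathcal C$ enters the new absorbing state with probability $w$, so that $Y_1^0=w$. Given entry to $x_*$, its continuation is again in $\mathcal C$. Divide the first constraint of $\mathrm{COP}_{\alpha_0}$ by $\alpha_0$ and add the second constraint of $\mathrm{COP}_1$. This gives $(1-w)\delta\le2w\eta$, and hence
$$w\ge\frac{\delta}{\delta+2\eta}\ge\tfrac13\min\{1,\delta/\eta\}.\qquad ∎$$

## 5 Mixed-stationary policies: proof of Theorem 3.3 i)

By Lemma 3.1 we may assume that the model is two-sided. Fix $\nu$ as in Lemma 3.3, and let $p$ be its marginal on $\{0,\dots,K\}$. Put $\theta=h^{1/3}$. Let $\hat z$ minimize over $Z(\beta)$ the concave function
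$$x\mapsto\sum_kp_k\big(x^k-\tfrac\theta2(x^k)^2\big).$$
Then $p\cdot\hat z\le p\cdot z+\theta/2$. Put $\lambda_k=p_k(1-\theta\hat z^k)$, so that $|\lambda|\le2$. Expanding the quadratic at $\hat z$ gives
$$\lambda\cdot(x-\hat z)\ge\frac\theta2\sum_kp_k(x^k-\hat z^k)^2,\qquad x\in Z(\beta). \tag{5}$$
In particular $v(\lambda,\beta)=\lambda\cdot\hat z$.

Use the policy $g_\lambda$. By Lemma 3.2 i), some $x\in Z(\beta)$ lies within $H/n$ of $\bar y_n$. By (3), $\lambda\cdot(x-\hat z)\le4H/n$. Then (5) and the Cauchy–Schwarz inequality give
$$\sum_kp_k|\bar y_n^k-\hat z^k|\le\min\Big\{2,\ \sqrt{\frac{8H}{n\theta}}+\frac Hn\Big\}\le4\sqrt{\frac H{n\theta}} . \tag{6}$$
In particular $Y_1^k=\hat z^k$ whenever $p_k>0$.

For $\alpha\in[\alpha_0,1)$, the $n$th weight in (1) is at most $\omega_n=\min\{n/T^2,\ 2/n\}$. The second bound holds because the first $n$ weights sum to at most 1 and to at least $(1-\alpha)^2\alpha^{n-1}n^2/2$. Splitting the sum at $n=T$ gives $\sum_n\omega_nn^{-1/2}\le7T^{-1/2}$. By (1) and (6),
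$$\sum_kp_k\sup_{\alpha\in[\alpha_0,1]}|Y_\alpha^k(\beta,g_\lambda)-\hat z^k|\le28\sqrt{h/\theta}=28h^{1/3}.$$
So (4) holds with $\delta=29h^{1/3}$. Apply Lemma 3.3 with $\mathcal G=U_D$. ∎

## 6 General policies: proof of Theorem 3.3 ii)

To beat the cube root, we aim slightly away from the target, so as to offset the transient error, and return to it later. In a multichain model the return may become impossible, because $Z(\mu_t)$ shrinks. A volume argument bounds the total cost of such failures.

### 6.1 Auxiliary properties

In this subsection and the next, the model is two-sided and its costs lie in $Q=[-1,1]^m$.

**Lemma 6.1** *Let $z\in Z(\mu)$ and $\epsilon,\sigma\in(0,1]$. There is a mixed-stationary policy $u$, drawing a random $g\in U_D$, with the following property. Put $Y=Y_1(\mu,g)$ and $z'=EY$. Then $\operatorname{dist}(z',z)\le\epsilon$, and for all $a\in\mathbb R^m$ and $k\ge1$,*
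$$\Big|a\cdot\sum_{t<k}\big(y_t(\mu,u)-z'\big)\Big|\le\sigma k\big(E|a\cdot(Y-z')|+2\epsilon|a|\big)+\frac{36Hm}{\epsilon\sigma}|a|.$$

**Proof.** Define
$$G(\lambda)=\lambda\cdot z-v(\lambda,\mu)+\epsilon|\lambda| .$$
This function is convex, positively homogeneous, 3-Lipschitz for $|\cdot|$, and at least $\epsilon|\lambda|$. Draw $\lambda\in\mathbb R^m$ with density proportional to $e^{-G}$. Let $g=g_\lambda$ be the first policy satisfying (3) in a fixed enumeration of $U_D$.

Differentiating $\int e^{-sG}=s^{-m}\int e^{-G}$ at $s=1$ gives $EG=m$, so $E|\lambda|\le m/\epsilon$. Integration by parts gives $E\nabla G=0$. Almost everywhere, $\nabla G=z-Y+\epsilon\operatorname{sgn}\lambda$. Hence $\operatorname{dist}(z',z)\le\epsilon$ and
$$E|a\cdot\nabla G|\le E|a\cdot(Y-z')|+2\epsilon|a|. \tag{7}$$

Let $S=\sum_{t<k}(y_t(\mu,g)-Y)$, and put $G_b=G(\lambda-b)-G(\lambda)+b\cdot\nabla G(\lambda)$. By convexity of $|\cdot|$,
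$$G_b\ge(\lambda-b)\cdot Y-v(\lambda-b,\mu)\ge0 .$$
Subtracting (2) for $\lambda-b$ from (3) for $\lambda$ therefore gives
$$b\cdot S\le kG_b+2H|\lambda|+H|b|. \tag{8}$$

For $|b|\le1/3$, a change of variables and $E\nabla G=0$ give
$$EG_b=-\int_0^1E\big[b\cdot\nabla G(\lambda-sb)\big]ds=-\int_0^1E\Big[b\cdot\nabla G(\lambda)\big(e^{G(\lambda)-G(\lambda+sb)}-1\big)\Big]ds\le6|b|\,E|b\cdot\nabla G|.$$
Apply (8) to $\pm b$, where $b=\sigma a/(12|a|)$. We obtain $E|b\cdot S|\le\sigma k\,E|b\cdot\nabla G|+3Hm/\epsilon$. Rescale and use (7). ∎

The next lemma collects standard facts on Macbeath regions and volumes.

**Lemma 6.2** *Let $z$ be an interior point of a convex body $Z^+\subset\mathbb R^m$, and let $M=\{b:z\pm b\in Z^+\}$. Let $z'\in z+\gamma M$, with $0<\gamma\le1$.*

*i) If $z'\pm x\in Z^+$, then $x\in(1+\gamma)M$.*

*ii) If $Y$ is a random point of $Z^+$ with mean $z'$, then $E|a\cdot(Y-z')|\le4\max_{b\in M}a\cdot b$.*

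*iii) If $B'\subset B$ are convex bodies symmetric about 0 and $\kappa B\not\subset B'$, then $\operatorname{vol}B'\le m\kappa\operatorname{vol}B$.*

**Proof.** i) Write $z'=z+\gamma b$ with $b\in M$. Then
$$z\pm\frac x{1+\gamma}=\frac{(z'\pm x)+\gamma(z-b)}{1+\gamma}\in Z^+.$$

ii) Let $\chi=\operatorname{sgn}(a\cdot(Y-z'))$ and $x=E[\chi(Y-z')]$. The weights $1\pm(\chi-E\chi)/2$ are nonnegative and have mean 1. Averaging $Y$ against them gives $z'\pm x/2\in Z^+$. By i), $x\in4M$.

iii) In some direction, $B$ has half-width $w$ and $B'$ has half-width less than $\kappa w$. Let $S$ be the volume of the central section of $B$ orthogonal to this direction. By Brunn's theorem no parallel section is larger, so $\operatorname{vol}B'\le2\kappa wS$. The double cone over this section gives $\operatorname{vol}B\ge2wS/m$. ∎

### 6.2 A finite horizon problem

Fix weights $w_0,\dots,w_{N-1},w_*\in\mathbb R^m$ and a number $\Lambda\in(0,1]$. We assume:

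**(W1)** $|w_*|+\sum_t|w_t|\le2m$.

**(W2)** For every norm satisfying $\Lambda|a|\le\|a\|\le2|a|$, the set $\{0,\dots,N-1\}$ splits into at most $n$ intervals, called *windows*, such that on every subinterval $[s,s']$ of a window
$$\sum_{t=s}^{s'-1}\|w_{t+1}-w_t\|\le\tfrac12\|w_s\|,\qquad |w_{s'}|+\sum_{t=s}^{s'-1}|w_{t+1}-w_t|\le\omega .$$

Put $W_t=w_*+\sum_{s=t}^{N-1}w_s$. Starting at time $t$ with distribution $\mu$, define
$$J(t,\mu)=\min_u\Big[\sum_{s=t}^{N-1}w_s\cdot y_s+v(w_*,\mu_N)\Big].$$
This is an ordinary dynamic program, and a deterministic Markov policy attains the minimum.

**Proposition 6.1** *If (W1) and (W2) hold, then for every $z\in Z(\beta)$,*
$$J(0,\beta)\le W_0\cdot z+\Gamma\big(1+m\log(2/\Lambda)\big),\qquad\text{where }\ \Gamma=O\big(\Lambda+Hm^4n^3\omega/\Lambda\big).$$

**Proof.** Set
$$\gamma=\frac1{20m},\quad\rho=\frac{\gamma^2}{8n},\quad\sigma=\frac\rho{20},\quad\epsilon=\frac{\Lambda\rho}\gamma,\quad\zeta=4n\epsilon=\frac{\gamma\Lambda}2,\quad H'=\frac{36Hm}{\epsilon\sigma}.$$
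Let $\Gamma=nH'\omega+4m\zeta+2\omega$, which has the stated order.

For $z\in Z(\mu)$, define
$$M(\mu,z)=\{b:z\pm b\in Z(\mu)+\Lambda Q\},\qquad\Phi(\mu,z)=1+\log\frac{\operatorname{vol}M(\mu,z)}{\operatorname{vol}(\Lambda Q)} .$$
Since $\Lambda Q\subset M(\mu,z)\subset2Q$, we have $1\le\Phi\le1+m\log(2/\Lambda)$. We prove by backward induction on $t_0$ that
$$\Psi(t_0,\mu,z):=J(t_0,\mu)-W_{t_0}\cdot z\le\Gamma\,\Phi(\mu,z)\qquad\text{for all }\mu\text{ and all }z\in Z(\mu). \tag{9}$$
For $t_0=N$ the left side is nonpositive.

Let $t_0<N$. Write $M=M(\mu,z)$ and $\|a\|=\max_{b\in M}a\cdot b$. Take the windows for this norm, restricted to times $t\ge t_0$. Note that
$$\rho M+\zeta Q\subset\gamma M. \tag{10}$$

*Step 1: construction of a policy.* Along the policy to be constructed, put $Z_t=Z(\mu_t)\subset Z(\mu)$. Call the time $t$ *open* if $z+\gamma M\subset Z_t+\Lambda Q$. The time $t_0$ is open.

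At an open time, $\operatorname{dist}(\cdot,Z_t)$ is convex and takes values in $[0,\Lambda]$ on $z+\gamma M$. Hence
$$\big|\operatorname{dist}(z+b,Z_t)-\operatorname{dist}(z,Z_t)\big|\le\Lambda\rho/\gamma=\epsilon,\qquad b\in\rho M. \tag{11}$$

Suppose that the $j$th window starts at an open time $s$ with $\operatorname{dist}(z,Z_s)\le3(j-1)\epsilon$, as is the case for $j=1$. Choose $b\in\rho M$ with $w_s\cdot b=-\rho\|w_s\|$. Apply Lemma 6.1 to $\mu_s$ and a point of $Z_s$ nearest to $z+b$, and follow the resulting policy during the window. By (11), its average cost vector $z'$ satisfies
$$\operatorname{dist}(z',z+b)\le(3j-1)\epsilon\le\zeta .$$
By Lemma 3.2 iii), $z'\in Z_t$ throughout the window and at the first time after it. At each such time that is open, (11) gives
$$\operatorname{dist}(z,Z_t)\le3j\epsilon,\qquad\operatorname{dist}(z-b,Z_t)\le(3j+1)\epsilon\le\zeta. \tag{12}$$
So the construction can continue. We stop it at the first time that is not open, or at $N$.

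*Step 2: the cost of a window.* By (10), $z'\in z+\gamma M$. Also $2\epsilon|a|\le\|a\|$. Apply Lemma 6.2 ii) with $Z^+=Z(\mu)+\Lambda Q$. Lemma 6.1 then shows that the sums $S_k=\sum_{t=s}^{s+k-1}(y_t-z')$ satisfy
$$|a\cdot S_k|\le5\sigma k\|a\|+H'|a| .$$
On the first $L$ steps of the window, summation by parts and (W2) give
$$\sum_tw_t\cdot(y_t-z')\le10\sigma L\|w_s\|+H'\omega=\tfrac\rho2L\|w_s\|+H'\omega .$$
By (W2) again, $w_t\cdot b\le-\frac\rho2\|w_s\|$ at each of these steps. This cancels the first term on the right. Finally, $w_t\cdot(z'-z-b)\le\zeta|w_t|$. Adding over the windows, for every $t$ up to the stopping time,
$$\sum_{s=t_0}^{t-1}w_s\cdot(y_s-z)\le nH'\omega+2m\zeta. \tag{13}$$

If all times up to and including $N$ are open, then (12) gives $v(w_*,\mu_N)\le w_*\cdot z+2m\zeta$. Thus $\Psi(t_0,\mu,z)\le\Gamma$, and (9) holds.

*Step 3: a time that is not open.* Otherwise let $t+1\le N$ be the first such time. Let $b$ and $z'$ belong to the window containing $t$. By (12), some $z''\in Z_t$ lies within $\zeta$ of $z-b$. Thus $z''\in z+\gamma M$, and $(z'+z'')/2$ lies within $\zeta$ of $z$.

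Put $\mu'=\mu_{t+1}$. Let $\mu''$ be the distribution reached from $\mu_t$ in one step by a mixed-stationary policy with average cost vector $z''$. Then $z'\in Z(\mu')$ and $z''\in Z(\mu'')$. Since $|w_t|\le\omega$, averaging the two dynamic programming inequalities gives
$$J(t,\mu_t)-W_t\cdot z\le2m\zeta+2\omega+\tfrac12\Psi(t+1,\mu',z')+\tfrac12\Psi(t+1,\mu'',z''). \tag{14}$$

Both $Z(\mu')$ and $Z(\mu'')$ lie in $Z(\mu)$. By Lemma 6.2 i), both $M(\mu',z')$ and $M(\mu'',z'')$ lie in $(1+\gamma)M$. Moreover $M(\mu',z')$ does not contain $2\gamma M$. If it did, then
$$z+\gamma M\subset z'+2\gamma M\subset Z_{t+1}+\Lambda Q,$$
and $t+1$ would be open. Lemma 6.2 iii), with $B=(1+\gamma)M$ and $\kappa=2\gamma$, now gives
$$\Phi(\mu',z')+\Phi(\mu'',z'')\le2\Phi(\mu,z)+2m\gamma-\log10\le2\Phi(\mu,z)-2 .$$
Together with (13), (14) and the induction hypothesis, this yields $\Psi(t_0,\mu,z)\le\Gamma+\Gamma(\Phi(\mu,z)-1)$, which is (9). ∎

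### 6.3 Proof of the theorem

Assume again that the model is two-sided. Put $\ell=\log(e/h)$ and $N=\lceil T\ell/\sqrt h\rceil$. Let $\Lambda=\sqrt h\,\ell^{11}$. We may assume $\Lambda\le1$, since otherwise the claim is trivial for large $C$.

Let $\mathcal G$ consist of the policies that are deterministic Markov before time $N$ and follow some $g\in U_D$ from then on. We verify (4) for a given $\nu$. Let $\nu_k$ be the part of $\nu$ with first coordinate $k$, and define vectors $\xi(t)$ and $\xi_*$ by
$$\xi^k(t)=\int(1-\alpha)\alpha^t\,d\nu_k,\qquad\xi_*^k=\int\alpha^N\,d\nu_k .$$
The left side of (4) equals
$$\sum_{t<N}\xi(t)\cdot(y_t-z)+\int\alpha^N\big(Y^k_\alpha(\mu_N,g)-z^k\big)\,d\nu. \tag{15}$$

*The tail.* Let $\alpha_1=1-\sqrt h/T$, so that $H(1-\alpha_1)=h^{3/2}$. For $\alpha<\alpha_1$ we have $\alpha^N\le h$. On $[\alpha_1,1]$, apply Theorem 3.3 i), with initial distribution $\mu_N$, to a minimizer of $\xi_*\cdot x$ over $x\in Z(\mu_N)$. Whatever $\mu_N$ is, some $g\in U_D$ therefore makes the integral in (15) at most
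$$v(\xi_*,\mu_N)-\xi_*\cdot z+29\sqrt h+2h. \tag{16}$$

*Reduction of the dimension.* For $\alpha\in[\alpha_0,1]$, the number $s=-\log\alpha$ satisfies $1-\alpha\le s\le2/T$. Hence the derivatives of $\xi$ satisfy
$$|\xi^{(j)}(t)|\le e^2\sup_{s\ge0}s^{j+1}e^{-s(t+T)}\le\frac{e^2(j+1)!}{(t+T)^{j+1}} .$$
Let $t_i=T((3/2)^i-1)$ and $L_i=t_{i+1}-t_i=(t_i+T)/2\ge1$. Then $I=O(\ell)$ blocks $[t_i,t_{i+1})$ cover $[0,N)$, and block $i$ contains at most $2L_i$ integers. On block $i$, put $x=(t-t_i)/L_i$. Taylor's formula gives
$$\Big|\xi(t)-\sum_{j<q}a_{ij}\frac{x^j}{L_i}\Big|\le\frac{e^2(q+1)2^{-q-1}}{L_i},\qquad a_{ij}=\frac{L_i^{j+1}\xi^{(j)}(t_i)}{j!},\qquad|a_{ij}|\le4 .$$
Choose $q=O(\ell)$ so that these errors sum to at most $h$ over the integers $0\le t<N$.

Replace the costs of the model by the $m=Iq+1=O(\ell^2)$ functions $a_{ij}\cdot y/4$ and $\xi_*\cdot y/4$. Each is a combination of the old costs with coefficients of $\ell_1$ norm at most 1. So the new model is two-sided with the same $H$.

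For $t$ in block $i$, let $w_t$ have coordinates $x^j/L_i$ in the positions $(i,j)$, and zeros elsewhere. Let $w_*$ be the unit vector of the last coordinate. Then (W1) holds. Each coordinate is monotone within a block, so the second inequality of (W2) holds within blocks, with $\omega=4q/T$.

*The number of windows.* Fix a norm as in (W2) and a block. In the coordinates of this block, let $\phi(x)=(1,x,\dots,x^{q-1})$. Then $\Lambda\le\|\phi\|\le2q$ on $[0,1]$.

By Auerbach's lemma, this $q$-dimensional space has linear functionals $f_1,\dots,f_q$ with $\max_l|f_l(a)|\le\|a\|\le\sum_l|f_l(a)|$. Each $P_l=f_l\circ\phi$ is a polynomial with at most $q$ intervals of monotonicity. Therefore
$$\int_0^1\frac{\|\phi'\|}{\|\phi\|}\le\sum_l\int_0^1\frac{|P_l'|}{\max\{|P_l|,\Lambda\}}\le2q^2\Big(1+\log\frac{2q}\Lambda\Big)=O(\ell^3).$$
Cut $[0,1]$ into $O(\ell^3)$ pieces, on each of which the first integral is at most $1/3$. For $x<x'$ in one piece, Gronwall's inequality gives
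$$\int_x^{x'}\|\phi'\|\le(e^{1/3}-1)\|\phi(x)\|\le\tfrac12\|\phi(x)\| .$$
Thus (W2) holds with $n=O(\ell^4)$.

*Conclusion.* Proposition 6.1 applies, with
$$\Gamma=O(\Lambda+\ell^{21}h/\Lambda)=O(\sqrt h\,\ell^{11}),\qquad 1+m\log(2/\Lambda)=O(\ell^3).$$
Multiply its conclusion by 4 and add the Taylor error. We obtain a deterministic Markov policy on $[0,N)$ for which
$$\sum_{t<N}\xi(t)\cdot(y_t-z)+v(\xi_*,\mu_N)-\xi_*\cdot z\le O(\sqrt h\,\ell^{14}).$$
With (15) and (16), this proves (4) with $\delta=\delta_2$. Lemmas 3.3 and 3.1 give a mixture with the required costs in the original model. By the theorem of Derman and Strauch [3], some randomized Markov policy has the same state-action distribution at every time, and hence the same costs. ∎

**Remark 6.1** The power 14 has not been optimized, and we do not know whether any logarithmic factor is necessary. The examples of Section 4 have several closed classes, so they leave open the best exponents for weakly communicating models.
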